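# Topological Memories with Zero Threshold for Shallow Readout and a Constant Threshold for Deeper Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A topological memory is normally read by a shallow measurement circuit followed by a classical decoder. We prove that this can fail at every noise rate while the stored information remains intact. For every depth $D$ we construct a periodic, gapped Hamiltonian in the toric code phase, of range ${\rm poly}(D)$. Under depolarizing noise of any fixed rate $p>0$, its ground states are indistinguishable, up to an error exponentially small in the linear size, by every non-adaptive, geometrically local readout of depth $D$ with at most $D$ ancillas per site. The readout may be tailored to the Hamiltonian, and classical processing is unrestricted. In contrast, a noiseless Quantum Neural Network (QNN) measures logical $X$ or $Z$ with vanishing error for all $p\le0.09$. It consists of a local circuit of depth ${\rm poly}(D)$ and a logarithmic-depth convolutional stage. Above any rate $p_0>0$ fixed in advance, the construction also defeats adaptive single-qubit measurements and non-adaptive Clifford circuits of any depth. These results survive every sufficiently weak finite-range perturbation.

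---

The toric code [1, 2] is unusually easy to read. One measures each qubit, and a classical algorithm recovers the logical value whenever the noise is below a constant threshold. A physical memory, however, sits at some other point of the same topological phase. Is a simple measurement followed by a good enough classical decoder still sufficient there?

Zhong, Shtanko and Movassagh [3] studied this question for weakly perturbed stabilizer Hamiltonians. They showed that a QNN [4] reduces the readout error almost quadratically relative to standard error correction. Their comparison is with one decoder, at fixed size and vanishing perturbation. They asked what happens further from the stabilizer point, and how performance depends on depth. There are reasons to doubt a stronger advantage: classical learners with single-qubit data can classify topological phases [5], and they reproduce convolutional QNNs on the usual benchmarks [6].

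Other results on readout also concern particular measurements. Standard decoders can fail inside the phase [7], although stabilizer measurements preserve the information throughout the topological phase of the transverse-field toric code [8]. Large single-qubit rotations defeat syndrome decoding [9], but one layer of gates undoes them. General threshold theorems [10] show that a recovery exists, without restricting it to shallow measurements. Data hiding [11] and the hardness of phase recognition [12] do constrain whole classes of measurements, but they become strong as the local dimension or the correlation range grows.

In this work we show that, on an open set of finite-range Hamiltonians, all readouts of a given depth have threshold exactly zero, while a deeper QNN tolerates 9% noise. To our knowledge this is the first such separation. Our expansion into domain walls is adapted from the work of McGinley, Ho and Malz on measurement-induced entanglement [13], which builds on Ref. [14]. The fragility of that entanglement under noise is discussed in Ref. [15]. Those works average over random circuits with the measurement fixed. Here one periodic Hamiltonian must defeat every measurement chosen after it, and must still do so when perturbed.

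**Problem setup.** Let $H_0=\sum_a(1-S_a)/2$ be the toric code Hamiltonian, with two qubits per site. We divide the torus into $L\times L$ cells of $\ell\times\ell$ sites, with $\ell$ fixed and $L\to\infty$. We study

$$H=UH_0U^\dagger+\lambda V. \tag{1}$$

Here $U$ is a geometrically local circuit of depth ${\rm poly}(\ell)$, periodic with the cells. The perturbation $V$ has one Hermitian term per site, of bounded range and norm at most one, and may be disordered. Turning on the gates of $U$ gives a gapped path from $H_0$. For small $|\lambda|$, independent of $L$, the four lowest levels of $H$ are separated from the rest by a gap of at least $1/2$ [16]. We call their span the ground space.

The circuit $U$ concentrates the toric code on two qubits per cell and shares Bell pairs between neighboring cells, as in a random tensor network [17]. It then scrambles each cell by the same unitary and encodes the result in a small inner code. Details are in Supplementary Information (SI) Section I.

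Before readout, each qubit is replaced by the maximally mixed state with probability $p$. We call this channel $\mathcal N_p$. All later operations are ideal. For a measurement $\mathsf M=\{M_y\}$ we set

$$\|X\|_{\mathsf M}=\sum_y|{\rm Tr}\,M_yX|,\qquad b_p(\mathsf M)=\max_{\rho,\rho'}\tfrac12\|\mathcal N_p(\rho-\rho')\|_{\mathsf M}, \tag{2}$$

where $\rho,\rho'$ range over ground states. No classical decoder, trained or otherwise, can tell two equally likely codewords apart with probability above $(1+b_p)/2$. For outputs in $[-1,1]$ and inputs uniform on the Bloch sphere, the generalization error of Ref. [3] is then at least $1/3-O(b_p)$. A decoder that ignores its input achieves $1/3$.

Fix a depth $D$ and a rate $p_0>0$. All results below hold for one choice of $U$, with $\ell={\rm poly}(D)$, and for all sufficiently small $|\lambda|$. The polynomials depend on $p_0$.

**Limitations of shallow readout.** A *depth-$D$ readout* attaches up to $D$ ancillas to each site and applies $D$ layers of arbitrary two-qubit gates within or between neighboring sites. It then measures every qubit. The gates may depend on position, on $H$ and on $p$. For a small constant $D$, this includes both standard decoders of Ref. [3] for $H_0$. It also includes maximum-likelihood and neural decoding of the syndromes of $H_0$, and single-qubit classical shadows.

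**Theorem 1** (zero threshold, informal). *For every fixed $p>0$, every depth-$D$ readout has $b_p(\mathsf M)\le e^{-\Omega(L)}$.*

The formal version, in SI Section II, also allows a limited number of qubits per cell to be sent to an unrestricted quantum computer. Suppose that copies are read one at a time, with each readout chosen from earlier results. Their distinguishabilities at most add, so $e^{\Omega(L)}$ copies are needed to learn one logical bit.

The Hamiltonian in Theorem 1 is fixed before $p$ is chosen. The noise is essential.

**Proposition 1.** *At $p=0$, fix any logical qubit and any complete orthonormal basis measurement. For at least one $Q\in\{X,Y,Z\}$, the two eigenstates of $Q$ give outcome distributions at total variation distance at least $1/3$.*

Indeed, on the logical qubit the effects have rank at most one. They therefore equal $w_y(1+\mathbf n_y\cdot\boldsymbol\sigma)$, with $|\mathbf n_y|=1$ and $\sum_yw_y=1$. The three distances sum to $\sum_yw_y\|\mathbf n_y\|_1\ge1$.

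The discontinuity at $p=0$ is a collective effect. Noise occasionally wipes out a whole cell. Its neighbors then hold maximally mixed halves of Bell pairs, and scrambling makes their outcomes almost independent of their other inputs. Measuring these neighbors is thus almost the same as discarding them, and the effect spreads. We show that stopping it has a cost exponential in the length of a domain wall.

Some restriction on feed-forward is natural, since shallow circuits with enough ancillas and adaptive measurements are universal [18]. For two further classes of measurement we obtain a threshold that is arbitrarily small, though we do not show that it is zero.

**Theorem 2** (adaptive and Clifford readout, informal). *For $p\ge p_0$, every adaptive sequence of single-qubit measurements has $b_p(\mathsf M)\le e^{-\Omega(L)}$. So does every non-adaptive Clifford readout, of any depth and with ancillas in any state.*

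The second class includes syndrome decoding for any stabilizer code, and Bell measurements against training states. The proof is in SI Section III.

**Decoding using QNN.** Like the network of Ref. [3], ours has a correction block and a convolutional block. The first applies the same circuit in every cell, correcting the inner code and undoing the scrambler. The second consists of $O(\log L)$ pooling layers of constant-size gates. It is a reversible classical circuit, so it can also be run after measuring.

**Theorem 3** (QNN decoding, informal). *For $p\le0.09$ and a geometric sequence of sizes $L$, a QNN with a correction block of depth ${\rm poly}(D)$ measures logical $X$ or $Z$ from one copy with error $O(2^{-\sqrt L})$. The network does not depend on $\lambda V$.*

The proof is in SI Section IV. For one and the same memory, the best threshold is therefore zero at depth $D$ and at least $0.09$ at depth ${\rm poly}(D)$.

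**Discussion.** The readout threshold at a fixed depth can vanish inside a topological phase, even when the Hamiltonian is known exactly. In that region, coherent processing reduces the number of copies needed from exponentially many to one. This also gives a classification problem on noisy gapped ground states for which classical learning from single-qubit data provably cannot replace a QNN.

The results have clear limits. The Hamiltonian is engineered after $D$ is fixed, and it is not a weak perturbation of $H_0$. Our constants are far too large for experiment. It remains open whether fully adaptive single-qubit readout can have threshold exactly zero, and whether the effect occurs in a simple nearest-neighbor model.

---

# Supplementary Information

Section I defines the code and proves four lemmas. Sections II–IV prove Theorems 1–3. Throughout, $L$ is larger than a constant depending on $\ell$, $p_0$ and the range of $V$.

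## I. Scrambled and perturbed toric codes

Let $\Lambda=\mathbb Z_L^2$ be the set of cells. Each cell has eight neighbors, including the diagonal ones. Fix the absolute constants

$$\epsilon=\frac{10^{-6}}{2\cdot6^{25}},\qquad C_*=3^{2^{18}},\qquad \eta=\frac1{8C_*^2}<\epsilon .$$

Let $\ell\ge576D^4$ be a power of four, sufficiently large in terms of $p_0$. Set

$$t=\ell^{3/2},\qquad \chi=2^{9t},\qquad K=4\chi^8,\qquad N=K^{40}=2^k,\qquad r=\lceil C(p_0)\log\ell\rceil ,$$

where $C(p_0)$ is a large constant. Since $k=O(\ell^{3/2})$, a cell contains more than $kr$ qubits. The circuit $U$ has four steps.

1. Map the toric code to a toric code on the $L\times L$ lattice, with all other qubits in $|0\rangle$ [2, 19]. Cell $j$ holds the two edges pointing right and up from vertex $j$.
2. Prepare a maximally entangled state of dimension $\chi$ between each pair of neighboring cells. We call its halves *legs*. The two code qubits and eight legs of a cell form its *input*, of dimension $K$.
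3. Pad the input to $k$ qubits with zeros and apply a unitary $W$.
4. Encode each of these $k$ qubits by an isometry $R:\mathbb C^2\to(\mathbb C^2)^{\otimes r}$.

The next two lemmas supply $R$ and $W$. Any $R$ can be implemented with $2^{O(r)}$ gates, so $U$ has depth ${\rm poly}(\ell)$.

**Lemma 1.** *There is $c=c(p_0)>0$ such that, for all large $r$, some $R$ has the following properties.*

*(a) $\|R^\dagger gR\|\le r2^{-r/2}$ for every Pauli operator $g\ne1$.*

*(b) $\|2^rR^\dagger\mathcal N_p(s)R-1\|\le e^{-cr}$ for every product state $s$ and every $p\ge p_0$.*

*(c) For all $p\le0.09$, a fixed unitary followed by discarding $r-1$ qubits recovers the encoded qubit from $\mathcal N_p$, with diamond-norm error at most $e^{-cr}$.*

Let $\pi_1$ be the cell state obtained by applying step 4 to $k$ maximally mixed qubits.

**Lemma 2.** *There is a $W$ with ${\rm poly}(\ell)$ gates such that the following holds. Measure a cell by any circuit of at most $2\ell^4$ two-qubit gates, with ancillas in $|0\rangle$, followed by a measurement of all qubits. Let $w_y$ be the outcome distribution on $\pi_1$. If one specified leg is maximally mixed and the remaining input is $\sigma$, outcome $y$ has weight $w_y{\rm Tr}[\sigma(1+\Theta_y)]$, where the $\Theta_y$ are Hermitian and*

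$$\Big\|\sum_yw_y\,\Theta_y\otimes\Theta_y\Big\|\le2/\chi. \tag{S.1}$$

The third lemma represents the perturbation as a sum over sets $B$ of faulty cells. Let $T_0$ be the encoding isometry from $\mathbb C^4$ onto the ground space at $\lambda=0$.

**Lemma 3.** *There is $\lambda_0>0$, depending only on $\ell$, $p_0$ and the range of $V$, with the following property. For $|\lambda|\le\lambda_0$ there are an isometry $T_\lambda$ onto the ground space and linear maps $\mathcal T_B$, $B\subseteq\Lambda$, such that for every operator $\rho$ on $\mathbb C^4$:*

*(a) $\|T_\lambda\rho T_\lambda^\dagger-\sum_B\mathcal T_B(\rho)\|_1\le2^{-L}\|\rho\|_1$.*

*(b) $\mathcal T_B(\rho)$ is obtained from $T_0\rho T_0^\dagger$ by a fixed linear map acting only on the cells in $B$.*

*(c) For disjoint $B_0,B_1$, we have $\big\|\sum_{B\supseteq B_0,\,B\cap B_1=\emptyset}\mathcal T_B(\rho)\big\|_1\le2\eta^{|B_0|}\|\rho\|_1$.*

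We now set up the domain-wall expansion. Fix a cell state $\pi$. Let $E_j$ discard cell $j$ and prepare $\pi$, and let $F_j={\rm id}-E_j$. A set as subscript denotes the product over that set. Let $\Delta$ be a difference of two logical density matrices.

A *labelling* of $Y\subseteq\Lambda$ is a partition $Y=Y_E\sqcup Y_F\sqcup Y_B$. To it we associate

$$X_Y=E_{Y_E}F_{Y_F}(Z_Y),\qquad Z_Y=\sum_{B:\,B\cap Y=Y_B}\mathcal T_B(\Delta),\qquad \|Z_Y\|_1\le4\eta^{|Y_B|}. \tag{S.2}$$

Since $E_j+F_j={\rm id}$, the operator $X_Y$ is the sum of $X_\omega$ over all labellings $\omega$ of $\Lambda$ that extend the given one. In particular $X_\emptyset=\sum_B\mathcal T_B(\Delta)$.

Let $A$ be a set of cells lying in distinct rows. A labelled cell is *marked* in any of three cases:

- it has label $B$;
- it has label $F$ and a neighbor with label $E$;
- it has label $F$ and lies in $A$.

**Lemma 4.** *Let $\|\cdot\|$ be a seminorm. Suppose that every labelling of every $Y$, with $m$ marked cells, satisfies $\|X_Y\|\le C_02^{|Y|}\epsilon^m$. Then $\|X_\emptyset\|\le C_02^{-|A|}$.*

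The first two proofs use Lévy's lemma. An $a$-Lipschitz function on the unit sphere of $\mathbb C^d$ deviates from its median by more than $x$ with probability at most $2e^{-cdx^2/a^2}$. Hence the median is within $O(a/\sqrt d)$ of the mean and, for a nonnegative function, of its $L^2$ and $L^4$ norms.

**Proof of Lemma 1.** Take $R$ Haar random. Up to a factor $\sqrt3$, the norm of a Hermitian $2\times2$ matrix is bounded by its expectations in the six Pauli eigenstates $u$. For each $u$, the vector $\xi=Ru$ is uniform on the sphere.

For (a), the function $\langle\xi|g|\xi\rangle$ is 2-Lipschitz with mean zero. Its modulus exceeds $r2^{-r/2}/2$ with probability $e^{-\Omega(r^2)}$. A union bound over the $4^r$ Paulis suffices.

For (b), take a pure product state $s$ and put $\sigma=\mathcal N_{p_0}(s)$, so that $\|\sigma\|=(1-p_0/2)^r$. The function $2^{r/2}|\sigma^{1/2}\xi|$ has $L^2$ norm one and Lipschitz constant $(2^r\|\sigma\|)^{1/2}$. It differs from one by more than $\|\sigma\|^{1/4}$ with doubly exponentially small probability. Take a union bound over a $4^{-r}$-net of product states, which has size $e^{O(r^2)}$. For $p>p_0$, the state $\mathcal N_p(s)$ is a mixture of states $\mathcal N_{p_0}(s')$.

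For (c), there are at most $2^{0.48r}$ Paulis of weight at most $0.07r$. On these, define $J:|g\rangle\otimes u\mapsto gRu$. Part (a) gives $\|J^\dagger J-1\|\le r2^{-0.02r}$. Invert the isometry in the polar decomposition of $J$ and discard $|g\rangle$. Nontrivial Pauli errors occur at rate $3p/4\le0.0675$, so the error has weight above $0.07r$ with probability $e^{-\Omega(r)}$. $\square$

**Proof of Lemma 2.** Fix a measurement circuit. Pulled back through step 4, its effects are $v_yv_y^\dagger$ with $v_y\in\mathbb C^N$. They sum to the identity, and $w_y=|v_y|^2/N$. We omit outcomes with $w_y=0$. Define

$$f(\xi)=\sum_y|\langle v_y|\xi\rangle|^4/w_y .$$

On unit vectors $f\le N$, and its mean is $2N/(N+1)$. As $f^{1/4}$ is a norm, it is $N^{1/4}$-Lipschitz. Lévy's lemma gives

$$\Pr\big[|f-2|>N^{-1/8}\big]\le2e^{-cN^{1/4}} .$$

We transfer this to small circuits by moments, as in Ref. [21]. Random circuits of ${\rm poly}(k,q,\log(1/\delta))$ gates reproduce the $q$-fold Haar twirl to diamond-norm error $\delta$ [20]. Put $s=\ell^5$, and draw $W$ from this ensemble with $q=4s$ and $\delta=N^{-5s}$. The quantity $f(\xi)-2$ is the expectation in $\xi^{\otimes2}$ of an operator of norm at most $N^2$. For a fixed padded unit input $u$ we therefore have

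$$\mathbb E\,(f(Wu)-2)^{2s}\le N^{-s/4}+2N^{2s}e^{-cN^{1/4}}+N^{-s}\le3N^{-s/4}.$$

So $|f(Wu)-2|>N^{-1/10}$ has probability at most $3N^{-s/20}$.

The gradient of $v\mapsto|\langle v|\xi\rangle|^4/|v|^2$ has norm at most $6|v|$. By Cauchy–Schwarz, changing the measurement unitary by $\delta'$ in norm changes $f$ by at most $9N^2\delta'$. The allowed circuits have an $N^{-3}$-net of size $N^{O(\ell^4)}$. By a union bound, some $W$ satisfies

$$\big|f(Wu)-2|u|^4\big|\le2K^{-4}|u|^4 \tag{S.3}$$

for all allowed circuits and all $u=\sum_{i=1}^4\zeta_ie_{a_i}$. Here the $e_a$ are basis vectors of $\mathbb C^K$ and $\zeta_i\in\{\pm1,\pm{\rm i}\}$.

Let $P_y$ be the effects pulled back to the input. Put

$$\Omega=\sum_yP_y\otimes P_y/w_y-1-{\rm SWAP}.$$

This operator is supported on the symmetric subspace, and Eq. (S.3) bounds $\langle uu|\Omega|uu\rangle$. Multiplying that quantity by $\zeta_1\zeta_2\bar\zeta_3\bar\zeta_4$ and averaging over $\zeta$ gives $4\langle e_{a_1}e_{a_2}|\Omega|e_{a_3}e_{a_4}\rangle$. Each entry of $\Omega$ is thus at most $128K^{-4}$ in modulus, so $\|\Omega\|\le128K^{-2}\le1/\chi$.

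Finally, $\Theta_y={\rm Tr}_{\rm leg}P_y/(\chi w_y)-1$ and $\sum_yw_y\Theta_y=0$. Therefore

$$\sum_yw_y\Theta_y\otimes\Theta_y=\chi^{-1}{\rm SWAP}+\chi^{-2}\,{\rm Tr}_{\rm leg,leg}\,\Omega ,$$

which proves Eq. (S.1). $\square$

**Proof of Lemma 3.** Constants $C,c$ here depend only on $\ell$, $p_0$ and the range of $V$. We work in the frame conjugated by $U$. Then $T_0$ encodes the toric code and $H=H_0+\sum_gc_gg$, where the $g$ are Paulis of bounded range and $|c_g|\le C|\lambda|$. We drop the identity term.

Let $\Lambda(g)$ be the set of cells on which $UgU^\dagger$ acts. For $z\in\mathbb C^\Lambda$ with $|z_j|\le\varrho$, define $H(z)$ by multiplying $c_g$ by $\prod_{j\in\Lambda(g)}z_j$. The new coefficients are bounded by $\kappa=C\varrho^C|\lambda|$. We study

$$G(z',z)=T_0^\dagger e^{-\beta H(z')}e^{-\beta H(z)}T_0,$$

where $\beta\le4L^3$ is a multiple of a constant $\tau$. We choose $\tau$ and $\varrho$ first and $\lambda_0$ last.

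*Polymers.* The Dyson series writes $G$ as an integral over *histories*, which are lists of Paulis inserted at times in $[-\beta,\beta]$. Only histories ending with trivial syndrome contribute. Each contributes a product of three factors:

- the coefficients of its insertions, with minus signs;
- $e^{-x}$, where $x$ is the total violation time summed over checks;
- its time-ordered Pauli product, placed between $T_0^\dagger$ and $T_0$.

Cut time into intervals of length $\tau$. A history *occupies* the vertex $(a,i)$ if check $a$ is violated throughout interval $i$, or overlaps a Pauli inserted in that interval. Two vertices are adjacent if their intervals are equal or consecutive and their checks are within a constant distance. We choose this distance so that all checks overlapping one $g$ are adjacent.

The two insertions that begin and end a violation lie in the same component of the occupied set. So a history splits into mutually non-adjacent connected histories $\gamma$, each ending with trivial syndrome. We call these *polymers*, and write $|\gamma|$ for the number of occupied vertices. The first two factors above multiply over polymers.

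Fix a connected set of $s$ vertices, of which $s_1$ specified ones are touched by insertions. Each other vertex costs $e^{-\tau}$. For $\tau\kappa\le1$ the insertions cost at most

$$\sum_{m\ge s_1/C}(Cs_1\tau\kappa)^m/m!\le e^{Cs_1}(\tau\kappa)^{s_1/C}.$$

The total absolute weight of polymers occupying this set is therefore at most $\delta^s$, where $\delta=e^{-\tau}+e^C(\tau\kappa)^{1/C}$. We can make $\delta$ as small as we wish.

*Braiding signs.* Call $\gamma$ *small* if $|\gamma|\le cL$, with $c$ chosen so that it spans less than half of the torus. Its Pauli product is then a phase times a product of checks meeting its bounding rectangle. Absorbing this phase gives a complex measure $\mu$ on small polymers.

Reordering Paulis to separate two polymers produces a sign. Suppose that $\gamma'$ is small and that $\gamma$ avoids a constant neighborhood of its space-time bounding box. The insertions of $\gamma$ made during $\gamma'$ commute with those of $\gamma'$. The product of the earlier insertions of $\gamma$ commutes with all checks in that box, and hence with the product of $\gamma'$. The sign is then $+1$.

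Thus a small polymer interacts with any other polymer through a factor $1+\zeta(\gamma,\gamma')\in\{0,\pm1\}$, where zero enforces non-adjacency. Moreover $\zeta=0$ beyond distance $C\min(|\gamma|,|\gamma'|)$. For small $\delta$ this gives

$$\int d|\mu|(\gamma')\,|\zeta(\gamma,\gamma')|\,e^{2|\gamma'|}\le|\gamma|\quad\text{for every polymer }\gamma. \tag{S.4}$$

*Cluster expansion.* Let $\Xi(z',z)=\sum_m\frac1{m!}\int d\mu^m\prod_{i<j}(1+\zeta(\gamma_i,\gamma_j))$. We use the following theorem [22]. Suppose that $\zeta$ is symmetric, $|1+\zeta|\le1$, $\int e^a\,d|\mu|<\infty$, and $\int d|\mu|(\gamma')|\zeta(\gamma,\gamma')|e^{a(\gamma')}\le a(\gamma)$. Then $\Xi$ is the exponential of an absolutely convergent sum over *clusters*, meaning families connected by $\zeta\neq0$. The clusters containing $\gamma$ have total absolute weight at most $e^{a(\gamma)}d|\mu|(\gamma)$.

By Eq. (S.4), this applies with $a(\gamma)=|\gamma|$ to both $\mu$ and $e^{|\gamma|}\mu$. Hence the clusters through a given vertex with total size at least $s$ contribute at most $e^{-s}$. The diameter of a cluster is at most $C$ times its total size. So the clusters that occupy both signs of time contribute at most $CL^2$. Those among them that contain an insertion with $\Lambda(g)\cap B_0\ne\emptyset$ contribute at most $C|B_0|$.

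Fixing a family of large polymers multiplies $\mu$ by factors in $\{0,\pm1\}$. By Eq. (S.4), this changes $\log\Xi$ by at most twice their total size. Summing over nonempty families gives

$$\|G/\Xi-1\|\le\exp\Big(C\beta L^2\sum_{s>cL}(C\delta)^s\Big)-1\le4^{-L}. \tag{S.5}$$

*Parts (b) and (c).* Take $L^3\le\beta\le2L^3$ and define

$$\mathcal T(z)(\rho)=\frac{e^{-\beta H(z)}T_0\rho T_0^\dagger e^{-\beta H(z)}}{\Xi(z,z)},\qquad \mathcal T_B=\sum_{Y\subseteq B}(-1)^{|B\setminus Y|}\,\mathcal T(1_Y).$$

The Dyson series expresses $e^{-\beta H(1_Y)}T_0$ as a combination of products of Paulis with $\Lambda(g)\subseteq Y$, applied to $T_0$. This proves (b).

Let $z_j\in\{0,1\}$ outside $B_0$. Since $G(z,z)^\dagger=G(\bar z,\bar z)$, Eq. (S.5) gives, for $\|\rho\|_1=1$,

$$\|\mathcal T(z)(\rho)\|_1^2\le\frac{\|G(\bar z,z)\|\,\|G(z,\bar z)\|}{|\Xi(z,z)|^2}\le4\left|\frac{\Xi(\bar z,z)\,\Xi(z,\bar z)}{\Xi(z,z)\,\Xi(\bar z,\bar z)}\right|\le4e^{2C|B_0|}.$$

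In the last ratio, a cluster cancels unless it occupies both signs of time and involves $B_0$.

The sum in (c) is the iterated difference of $\mathcal T(z)$ between $z_j=1$ and $z_j=0$ for $j\in B_0$, with $z=0$ on $B_1$ and $z=1$ elsewhere. The function $\mathcal T(z)$ is analytic. Cauchy's coefficient estimate bounds the difference by $2[e^C/(\varrho-1)]^{|B_0|}$. Choosing $\varrho=1+e^C/\eta$ proves (c).

*Part (a).* Set $z=1$. By Eq. (S.5) and $G\ge0$, the map $T=e^{-\beta H}T_0/|\Xi|^{1/2}$ is within $O(4^{-L})$ of an isometry. To the same accuracy, $\sum_B\mathcal T_B=\mathcal T(1)$ is conjugation by $T$. It remains to locate the range of $T$.

Let $\nu$ be the energy distribution of $T_0T_0^\dagger/4$. Define $\bar x$ by $\int e^{-2\beta(x-\bar x)}d\nu(x)=1$. The expansion for $2\beta$ differs from two copies of the expansion for $\beta$ only by clusters occupying both signs of time. Hence $\int e^{-4\beta(x-\bar x)}d\nu\le e^{CL^2}$.

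The normalized state $TT^\dagger/{\rm Tr}\,TT^\dagger$ has energy distribution $e^{-2\beta(x-\bar x)}d\nu$. Its mass above $\bar x+1/8$ is at most $e^{-\beta/4}$, and its mass below $\bar x-1/8$ is at most $e^{CL^2-\beta/4}$. Since the gap is at least $1/2$, its weight on the ground space is within $e^{-\Omega(L^3)}$ of either zero or one. This weight is continuous in $\lambda$ and equals one at $\lambda=0$, so it stays near one.

Project $T$ onto the four-dimensional ground space and let $T_\lambda$ be the isometry in its polar decomposition. This proves (a). $\square$

**Proof of Lemma 4.** The case $A=\emptyset$ is the hypothesis with $Y=\emptyset$. Assume $A\neq\emptyset$. For a labelling $\omega$ of $\Lambda$, let $S$ be the set of cells not labelled $E$. Call the connected components of the marked cells *contours*.

*Only spanning labellings contribute.* Suppose that each component of $S$ misses some row and some column. Every check of the $L\times L$ toric code lies in mutually adjacent cells. So a Pauli on $S$ that commutes with all checks does so component by component. Each such factor commutes with the logical strings along its missed row and column, and is therefore a stabilizer up to phase.

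All codewords thus have the same reduced state on $S$. By Lemma 3(b), $X_\omega=0$. From now on we assume that some component of $S$ meets all rows or all columns.

*Every cell of $A$ needs a contour.* We claim that either some contour has size at least $L/3$, or every $a\in A$ is at distance less than $|\gamma|$ from some contour $\gamma$. Suppose that all contours are smaller than $L/3$. If $a\in S$, it is marked and there is nothing to prove.

Otherwise, cut the torus into an $L\times L$ box centered on a cell of the spanning component. The component $S'$ of $S$ in the box that contains this cell reaches the boundary. Let $O$ be the component of the complement of $S'$ that contains $a$. Let $\gamma_0$ be the set of cells of $S'$ adjacent to $O$. They are all marked.

The set $\gamma_0$ is connected, by the following argument of Ref. [23]. If it were not, the edges leaving $O$ would split into two nonempty classes, with no triangle containing edges of both. Each triangle would then contain an even number of edges of the first class. Triangles generate all cycles of the box modulo two, so the same would hold for every cycle. But $O$ and its complement are both connected, so some cycle uses exactly one edge of each class.

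Hence $\gamma_0$ lies in one contour, and its bounding rectangle has sides shorter than $L/3$. The complement of this rectangle in the box is connected, meets $S'$, and contains no edge leaving $O$. It is therefore disjoint from $O$. So $a$ lies in the rectangle, which proves the claim.

*Summation.* Call a connected set $\gamma$ *relevant* if $|\gamma|\ge L/3$ or ${\rm dist}(\gamma,A)<|\gamma|$. At most $3|\gamma|$ rows are at distance less than $|\gamma|$ from $\gamma$. By the claim, the family $\Gamma(\omega)$ of relevant contours has total size $s(\Gamma(\omega))\ge|A|/3$. The number of relevant sets of size $s$ is at most $9s^2|A|(8e)^s\le|A|\,200^s$.

By inclusion–exclusion,

$$\mathbf 1\big[s(\Gamma)\ge|A|/3\big]=\sum_{\Gamma'\subseteq\Gamma}h(\Gamma'),$$

where $|h(\Gamma')|\le2^{s(\Gamma')}$, and $h(\Gamma')=0$ if $s(\Gamma')<|A|/3$. Consequently

$$X_\emptyset=\sum_{\Gamma'}h(\Gamma')\sum_{\omega:\,\Gamma'\subseteq\Gamma(\omega)}X_\omega .$$

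The condition in the inner sum depends only on the labels within distance two of $\Gamma'$. These cells form a set $Y$ with $|Y|\le25s(\Gamma')$. The inner sum therefore consists of at most $3^{|Y|}$ operators $X_Y$, each with at least $s(\Gamma')$ marked cells. With $\delta=2\cdot6^{25}\epsilon=10^{-6}$, we obtain

$$\|X_\emptyset\|\le C_0\sum_{s(\Gamma')\ge|A|/3}\delta^{s(\Gamma')}\le C_0\,\delta^{|A|/6}\exp\Big(|A|\sum_{s\ge1}(200\sqrt\delta)^s\Big)\le C_02^{-|A|}.\qquad\square$$

## II. Proof of Theorem 1

We treat a larger class of measurements. A *limited readout* has ancillas in $|0\rangle$ in each cell, and a shared *hub* of any size in any initial state. It may use the following operations in any fixed order:

- at most $\ell^4$ arbitrary two-qubit gates inside each cell;
- at most $t$ swaps per cell between one of its qubits and a hub qubit;
- arbitrary operations on the hub.

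At the end all qubits are measured.

Every depth-$D$ readout is limited. Each cell takes part in at most $12\ell D^2$ gates that cross its boundary. Performing these in the hub needs at most $24\ell D^2\le t$ swaps per cell. There are at most $3D^2\ell^2\le\ell^4$ other gates per cell.

**Theorem 1** (formal). *Let $|\lambda|\le\lambda_0$, $0<p\le1$ and $q=p^{2\ell^2}$. Every limited readout, and every random choice of such readouts, satisfies*

$$b_p(\mathsf M)\le3\left(\frac{1+e^{-qL}}2\right)^L .$$

*In particular, $b_p(\mathsf M)\le3\,(0.7)^L$ once $L\ge1/q$.*

**Proof.** By convexity we may fix the readout. Use $\pi=\pi_1$ in the definition of $E_j$.

The noise selects each qubit with probability $p$ and applies a uniformly random Pauli to it. A cell has all its qubits selected with probability $q$. Condition on the selected qubits, and let $A$ contain one fully selected cell from each row that has one. These cells are completely depolarized, so inserting $E_A$ before the noise changes nothing.

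Now condition also on the Paulis, and absorb them into $\mathsf M$. This adds at most $2\ell^2$ gates per cell. We verify the hypothesis of Lemma 4 for the seminorm $\|E_A(\cdot)\|_{\mathsf M}$.

Fix a labelling of $Y$. If $Y_F$ meets $A$, then $E_AX_Y=0$, because $E_jF_j=0$. Otherwise, let $J\subseteq Y_F$ be the set of cells with a neighbor in $Y_E$. The number of marked cells is $|J|+|Y_B|$. Write

$$E_AX_Y=F_J(Z),\qquad Z=E_AE_{Y_E}F_{Y_F\setminus J}(Z_Y),\qquad\|Z\|_1\le4\cdot2^{|Y|}\eta^{|Y_B|}.$$

By Lemma 3(b), no fault acts on $J$ or on $Y_E$. Each cell of $J$ is therefore exactly encoded by steps 3 and 4. Its leg toward a chosen discarded neighbor is maximally mixed and in tensor product with everything else.

Next we cut the wires between $J$ and the hub [24]. Expand each $P$ into its eigenprojectors in the one-qubit identity $\rho=\frac12\sum_P{\rm Tr}(P\rho)P$. This writes a wire as a combination of signed measure-and-prepare operations with total absolute weight 4. A swap consists of two wires. Signs and discarded outcomes cannot increase the $\ell_1$ norm, so

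$$\|F_JZ\|_{\mathsf M}\le16^{t|J|}\max_{\mathsf M'}\|F_JZ\|_{\mathsf M'},\qquad \mathsf M'=\Big(\bigotimes_{j\in J}\mathsf M_j\Big)\otimes\mathsf M_{\rm rest}.$$

In $\mathsf M_j$, a cut swap rotates the outgoing qubit for measurement and replaces it by a rotated fresh ancilla. Thus $\mathsf M_j$ has at most $\ell^4+2\ell^2+2t\le2\ell^4$ gates, and Lemma 2 applies to it.

Perform $\mathsf M_{\rm rest}$ first. Each outcome leaves an operator $\sigma$ on the inputs of $J$ other than the chosen legs. The trace norms of these operators sum to at most $\|Z\|_1$. Given $\sigma$, the joint outcome $y=(y_j)$ on $J$ has signed weight $w_y{\rm Tr}(\sigma\Theta_y)$, where $w_y=\prod_jw_{y_j}$ and $\Theta_y=\bigotimes_j\Theta_{y_j}$. Cauchy–Schwarz and Eq. (S.1) give

$$\sum_yw_y|{\rm Tr}\,\sigma\Theta_y|\le\Big({\rm Tr}\Big[(\sigma\otimes\sigma^\dagger)\sum_yw_y\Theta_y\otimes\Theta_y\Big]\Big)^{1/2}\le\|\sigma\|_1\,(2/\chi)^{|J|/2}.$$

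The last step holds for arbitrarily entangled $\sigma$, because the sum inside the trace is a tensor product over cells.

Since $16^t\sqrt{2/\chi}=2^{(1-t)/2}\le\epsilon$, the hypothesis of Lemma 4 holds with $C_0=4$. Averaging over the noise and using Lemma 3(a), we find

$$b_p(\mathsf M)\le2\,\mathbb E\,2^{-|A|}+2^{-L}=2\left(\frac{1+(1-q)^L}{2}\right)^L+2^{-L}.\qquad\square$$

## III. Proof of Theorem 2

Call $\mathsf M$ *separable* if its effects are nonnegative combinations of projectors onto products of single-qubit states. Every adaptive single-qubit protocol is separable.

Call $\mathsf M$ *covariant* if conjugation by any Pauli permutes its effects. A Clifford circuit followed by measurement is covariant, whatever the state of its ancillas, because a Pauli on the input only flips outcome bits.

**Theorem 2** (formal). *For $|\lambda|\le\lambda_0$ and $p\ge p_0$, every separable or covariant $\mathsf M$ has $b_p(\mathsf M)\le5\cdot2^{-L}$.*

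**Proof.** Define $\Phi(\rho)=\mathcal N_p(R\rho R^\dagger)-2^{-r}{\rm Tr}(\rho)\,1$. Take one-qubit Paulis $P_1,\dots,P_m$, allowing the identity, and let $O=\bigotimes_i\Phi(P_i/2)$ act on $m$ inner blocks. We claim that for every state $\sigma$ of the other qubits,

$$\|O\otimes\sigma\|_{\mathsf M}\le\vartheta^m,\qquad\vartheta=e^{-\Omega(r)}. \tag{S.6}$$

For separable $\mathsf M$, Lemma 1(b) gives $|\langle s|O|s\rangle|\le(e^{-cr}2^{-r})^m$ on product vectors $s$. Each outcome weight is thus at most $e^{-crm}$ times its probability in the state $2^{-rm}1\otimes\sigma$. Summing over outcomes proves Eq. (S.6).

For covariant $\mathsf M$ on $n$ qubits, averaging over Paulis $u$ shows that $\|X\|_{\mathsf M}$ is a convex combination of quantities $2^n\mathbb E_u|{\rm Tr}(\varphi\,uXu)|$, where $\varphi$ is a state. The Pauli conjugates of $\sigma$, suitably normalized, form a measurement. Applying it to $\varphi$ reduces the problem to $X=O$ and a state $\varphi$ on $rm$ qubits.

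Put $x=(1-p)^2$. Parseval's identity and Lemma 1(a) give

$$\big(2^{rm}\mathbb E_u|{\rm Tr}(\varphi\,uOu)|\big)^2\le\sum_g({\rm Tr}\,\varphi g)^2({\rm Tr}\,Og)^2\le(r^22^{-r})^m\sum_gx^{|g|}({\rm Tr}\,\varphi g)^2 ,$$

where $|g|$ is the weight of $g$. Let $I$ contain each qubit independently with probability $x$. The last sum equals $\mathbb E_I\,2^{|I|}{\rm Tr}\,\varphi_I^2\le(1+x)^{rm}$. This proves Eq. (S.6) with $\vartheta=r[(1+x)/2]^{r/2}$.

Now let $\pi$ be maximally mixed on the $kr$ code qubits of a cell, with the idle qubits in $|0\rangle$. Use the seminorm $\|\mathcal N_p(\cdot)\|_{\mathsf M}$, and let $A$ be a full column.

In Eq. (S.2), the cells of $Y_F$ are exactly encoded. On each of them, the composition of step 4, $F_j$ and the noise is a sum over nonempty sets of inner blocks. Each term applies $\Phi$ to the chosen blocks and completely depolarizes the others.

Consider a term with $m$ chosen blocks in total. Expanding their inputs in Paulis gives $4^m$ operators $O\otimes Z'$, with $\|Z'\|_1\le\|Z_Y\|_1$. Each $Z'$ is a combination of states with total absolute weight at most $2\|Z'\|_1$. Hence

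$$\|\mathcal N_pX_Y\|_{\mathsf M}\le8\eta^{|Y_B|}\big[(1+4\vartheta)^k-1\big]^{|Y_F|}\le8\epsilon^{|Y_B|+|Y_F|},$$

provided $C(p_0)$ is large enough. Lemmas 4 and 3(a) give $b_p\le4\cdot2^{-L}+2^{-L}$. $\square$

## IV. Proof of Theorem 3

**Theorem 3** (formal). *Let $L=256^h$, $|\lambda|\le\lambda_0$ and $p\le0.09$. There is a network, independent of $\lambda V$ and $p$, consisting of the same ${\rm poly}(\ell)$-gate circuit in each cell followed by $h$ pooling layers, with the following property. On input $\mathcal N_p(T_\lambda\rho T_\lambda^\dagger)$, its output is within total variation distance $O(2^{-\sqrt L})$ of the result of measuring both logical $Z$ operators on $\rho$. The same holds for $X$.*

**Proof.** We treat $Z$; for $X$, use the dual lattice. The cell circuit applies Lemma 1(c) to each block, applies $W^\dagger$, and keeps the two toric code qubits.

*Pooling.* We use a multiscale majority rule in the spirit of Ref. [25]. A $Z$-basis string assigns a bit $x_e$ to each edge. Ideal codewords are supported on *closed* strings, which sum to zero modulo two around every plaquette. The logical values are the sums around the two cycles of the torus.

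One layer divides the vertices into $256\times256$ blocks. In each block it chooses bits $\phi_u$ that minimize the number of internal edges with $x_{uv}\ne\phi_u+\phi_v$. To the coarse edge between adjacent blocks it assigns the majority of $x_{uv}+\phi_u+\phi_v$ over the 256 edges joining them. After $h$ layers two loop edges remain, and their values are the output.

Suppose that $x$ agrees with a closed string $x^0$ outside a set of *bad* edges. Call a coarse edge bad if its two blocks and its joining edges contain at least 64 bad edges in total. We claim that the coarse string agrees, outside the bad coarse edges, with a closed string that has the same logical values as $x^0$.

Inside each block write $x^0_{uv}=\theta_u+\theta_v$. If the block has $a<64$ bad edges, then $\phi+\theta$ changes across at most $2a$ edges. So it is constant on all but at most $2a$ rows and columns. The constant rows and columns intersect, and thus share one value. Add a constant to $\theta$ to make this value zero.

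Because $x^0$ is closed, $x^0_{uv}+\theta_u+\theta_v$ is the same on all edges across one side of a block. These values form a closed coarse string with unchanged logical values. On a good coarse edge, fewer than 128 votes differ from this value. This proves the claim.

*Error bound.* We use the method of fault sums [26]. On a cell outside $B$, steps 3 and 4, the noise and the cell circuit compose to ${\rm Tr}_{\rm legs}+\mathcal E$, where $\|\mathcal E\|_\diamond\le ke^{-cr}\le\eta$. Expand this in every such cell, for each $\mathcal T_B$. Call a cell bad if it lies in $B$ or carries $\mathcal E$, and call its two edges bad.

Let $\mathcal S_I(\rho)$ be the sum of the terms whose set of bad cells is $I$. It is obtained from the ideal $L\times L$ toric codeword by a linear map on $I$. By Lemma 3(c), for any state $\rho$,

$$\Big\|\sum_{I\supseteq I_0}\mathcal S_I(\rho)\Big\|_1\le2(2\eta)^{|I_0|}.$$

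We show by induction that the sum of the terms in which $s$ specified edges are all bad after $i$ layers has norm at most $2\eta_i^s$. Here $\eta_0=\sqrt{2\eta}$ and $\eta_{i+1}=C_*\eta_i^{16}$. The case $i=0$ follows from the bound above, since $s$ edges lie in at least $s/2$ cells.

The event that $s$ coarse edges are bad depends on at most $2^{18}s$ edges of the previous layer. It requires at least $16s$ of them to be bad, because each counts toward at most four coarse edges. By inclusion–exclusion, its indicator is a combination of indicators that a set $I'$ of these edges is entirely bad. Only sets with $|I'|\ge16s$ occur, with coefficients of modulus at most $2^{|I'|}$. The total norm is at most $2\cdot3^{2^{18}s}\eta_i^{16s}$, which completes the induction.

Since $C_*\eta_0=1/2$ and $C_*\eta_{i+1}\le(C_*\eta_i)^{16}$, we get $\eta_h\le2^{-16^h}=2^{-\sqrt L}$. The terms in which at least one final edge is bad therefore sum to an operator of norm at most $6\eta_h$.

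Let $\Pi_o$ project onto the strings decoded to the value $o$. Let $\Pi^0_o$ be the corresponding logical projector. If both final edges are good for $I$, the pooling claim shows that $\Pi_oO\psi=O\Pi_o^0\psi$ for every toric codeword $\psi$ and every operator $O$ on $I$. For such $I$,

$${\rm Tr}\,\Pi_o\mathcal S_I(\rho)={\rm Tr}\,\mathcal S_I(\Pi^0_o\rho\Pi^0_o).$$

Sum each side over all $I$. By Lemma 3(a), the two sums equal the actual and ideal probabilities of $o$, respectively, up to $2^{-L}$. The good terms cancel in their difference, and the remaining terms contribute at most $12\eta_h$. There are four outcomes, so the total variation distance is $O(2^{-\sqrt L})$. $\square$
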